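# Horizon-free Iteration Budgets for ADMM-based Suboptimal Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time model predictive control (MPC) often runs a fixed number of iterations of the alternating direction method of multipliers (ADMM) per sample. For the scheme of Srikanthan, Karapetyan, Kumar and Matni, we ask how many iterations are needed to stabilize a $(1-\epsilon)$-scaled copy of the maximal control invariant set. Their certificate grows exponentially with the horizon for unstable plants. We give an explicit certificate that does not depend on the horizon. With bounded constraint sets, polylogarithmically many iterations in $1/\epsilon$ suffice for every stabilizable plant, and $O(\log\log(1/\epsilon))$ suffice if no eigenvalue lies on the unit circle. The state bound matters even when no stabilizing trajectory touches it: for a second-order plant, deleting such a bound raises the required number of iterations to $\epsilon^{-2+o(1)}$.

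## 1. Introduction

When an MPC solver is stopped after $\ell$ iterations and warm-started at the next sample, the plant and the optimizer form one feedback system. Srikanthan et al. [1] study this system for an ADMM split that alternates an unconstrained linear quadratic step with a projection onto the feasible plans. They give a threshold on $\ell$ for local stability. Their Figure 1(a) shows invariant sets that grow with $\ell$ toward the maximal control invariant set $\mathcal C$. We ask for the exchange rate behind that picture: *how many iterations does it take to stabilize $(1-\epsilon)\mathcal C$?*

The usual analysis combines a contraction estimate for the optimizer with a small-gain or Lyapunov argument [1, 2, 3, 4]. Its cost increases with the horizon $N$. The threshold in [1] is at least of the order of the square root of the condition number of the condensed Hessian, and hence at least of order $\|A^N\|$. In [2], shortening the horizon is one of the proposed ways to recover stability.

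Horizon-independent spectral bounds are known for stable or prestabilized plants [5], and open-loop convergence rates are known for the infinite-horizon problem [6]. For a different ADMM split, [7] shows that one iteration with a small penalty is stabilizing where no constraint is active. Schemes that impose a cost decrease are stable for any budget [8], but they change the algorithm. We keep the algorithm of [1], with any fixed penalty and relaxation. Our contributions are:

1. An explicit budget that guarantees recursive feasibility, asymptotic stability and near-optimal cost for all sufficiently long horizons (Theorem 3). The horizon is replaced by the time during which constraints matter on the optimal trajectory. A cold start is allowed, and no Lipschitz constant of the solution map is needed.
2. For bounded state constraints, a budget that is polynomial in the optimal cost, and logarithmic in it if $A$ has no eigenvalue on the unit circle (Theorem 4).
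3. A plant on which the budget is $O(\log\log(1/\epsilon))$ with an inactive state bound and $\epsilon^{-2+o(1)}$ without it (Theorem 5).

These results cannot come from a contraction estimate, since ADMM may need exponentially many iterations in $N$ to halve its own error (Remark 2). We use instead a dissipation inequality for warm-started ADMM whose constants do not involve smoothness (Theorem 2).

**Notation:** We write $\|x\|_M^2=x^\top Mx$, and $\lambda^+(M)$, $\lambda^-(M)$ for the largest and smallest eigenvalues. We set $L_\ell=1+\ln\ell$. The letter $C$ denotes positive constants that may change from line to line. They depend on the problem data and the ADMM parameters, but not on $N$, $\ell$, $\epsilon$ or the initial state.

## 2. Problem Formulation

The plant is $x_{t+1}=Ax_t+Bu_t$, with constraints $x_t\in\mathcal X$, $u_t\in\mathcal U$ and stage cost $q(x,u)=\|x\|_Q^2+\|u\|_R^2$.

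**Assumption 1.** The pair $(A,B)$ is stabilizable, and $Q,R\succ0$.

**Assumption 2.** The sets $\mathcal X$ and $\mathcal U$ are closed and convex, with the origin in their interiors.

Both assumptions hold throughout. Let $P$ solve the discrete-time algebraic Riccati equation, and let $u=-Kx$ be the linear quadratic regulator (LQR). Put $\mu=\min\{\lambda^-(Q),\lambda^-(R)\}$ and $\kappa_P=\lambda^+(P)/\lambda^-(Q)\ge1$.

A *plan* $w=(\xi_0,\nu_0,\dots,\nu_{N-1})$ generates states $\xi_{i+1}=A\xi_i+B\nu_i$. We write $\xi_i(w)$ and $\nu_i(w)$ when the plan needs naming. For $1\le T\le N$, let $[w]_T$ retain the initial state and the first $T$ inputs, and define

$$
|w|_T^2=\|[w]_T\|_{M_T}^2:=\|\xi_T\|_P^2+\sum_{i<T}q(\xi_i,\nu_i)=\|\xi_0\|_P^2+\sum_{i<T}\|\nu_i+K\xi_i\|_{R+B^\top PB}^2 .\tag{1}
$$

The last equality is completion of squares. Thus $M_T\succeq\mu I$ and $\|\xi_T(w)\|_P\le|w|_T\le|w|_N$.

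Let $\mathcal F_N(x)$ be the set of plans with $\xi_0=x$, all inputs in $\mathcal U$, and $\xi_0,\dots,\xi_N\in\mathcal X$. The MPC problem is

$$
V_N(x)=\min\{|r|_N^2:\ r\in\mathcal F_N(x)\},
$$

with minimizer $r^\star=r^\star(x)$. The infinite-horizon constrained optimal cost is $V(x)\in[0,\infty]$.

### 2.1 Suboptimal ADMM-MPC via Operator Splitting

Fix $\rho>0$ and $\alpha\in(0,2)$. At time $t$, the scheme of [1] runs, for $k=0,\dots,\ell-1$,

$$
\begin{aligned}
w^k&=\arg\min_w\ |w|_N^2+\tfrac\rho2\|w-r^k+v^k\|^2,\\
z^{k+1}&=\alpha w^k+(1-\alpha)r^k+v^k,\\
r^{k+1}&=\operatorname{proj}_{\mathcal F_N(x_t)}z^{k+1},\qquad v^{k+1}=z^{k+1}-r^{k+1}.
\end{aligned}
$$

It applies $u_t=\nu_0(r^\ell)$ and uses $(r^\ell,v^\ell)$, without shifting, as the next warm start. The timing is that of [1, Proposition 1].

Let $G=2M_N/\rho$ and $d^k=r^k-w^k$. For $k\ge1$, the vector $v^k$ is normal to $\mathcal F_N(x_t)$ at $r^k$, and

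$$
z^{k+1}=z^k-\alpha d^k,\qquad Gw^k=d^k-v^k.\tag{2}
$$

This is the Douglas–Rachford form of ADMM [9]. We take $z_t:=z^1$ as the optimizer state at time $t$. It depends only on the warm start, and $z_{t+1}=z^{\ell+1}$. The *cold start* $r^0=v^0=0$ gives $z_0=0$.

With $v^\star=-Gr^\star$, optimality of $r^\star$ shows that $z^\star=r^\star+v^\star$ is a fixed point of (2). Moreover,

$$
z^k-z^\star=2d^k+(I-G)(w^k-r^\star).\tag{3}
$$

The scheme *succeeds from $x_0$* if, after a cold start, every problem is feasible and $(x_t,z_t)\to0$. For a set $\mathcal D$ of states, let $\ell^\star(\mathcal D)$ be the least $\ell_0$ with the following property: for some $N_0$, the scheme succeeds from all of $\mathcal D$ whenever $\ell\ge\ell_0$ and $N\ge N_0$.

## 3. Optimal MPC Properties

Choose $c>0$ such that $\Gamma=\{x:\|x\|_P^2\le c\}$ lies in $\{x\in\mathcal X:-Kx\in\mathcal U\}$. Let $\mathcal K_T(\lambda)$ be the set of states for which the horizon-$T$ problem is feasible and its solution ends in $\lambda\Gamma$. The first lemma collects standard facts about constrained LQR [10, 11].

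**Lemma 1.**

(a) If $x\in\mathcal K_T(1)$ and $N\ge T$, then $r^\star$ is the horizon-$T$ solution continued by the LQR, and $V_N(x)=V(x)$. The vector $M_Nr^\star$ is $M_T[r^\star]_T$ padded with zeros.

(b) Every $r\in\mathcal F_N(x)$ satisfies $|r-r^\star|_N^2\le|r|_N^2-V_N(x)$.

(c) If $T\ge\max\{1,4\kappa_PV(x)/c\}$, then $x\in\mathcal K_T(1/2)$.

(d) If $V(x)\le c\omega$ with $\omega\ge1$, then $\|x\|_P^2\le V(x)\le\kappa_P\omega\|x\|_Q^2$.

*Proof.* The unconstrained optimal cost is $\|x\|_P^2$, so $\|x\|_P^2\le V_T\le V_N\le V$.

For (a), the LQR continuation is feasible for all time and adds no cost. By (1), $|w|_N^2-|w|_T^2$ is a sum of squares that vanishes at this continuation, so its gradient vanishes there too.

Part (b) is the projection inequality in the norm $|\cdot|_N$.

For (c), some $i<T$ has $\|\xi_i\|_P^2\le\kappa_PV(x)/T\le c/4$ along the horizon-$T$ solution. By (1), that solution follows the LQR from time $i$ on.

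For (d), $V(x)=\|x\|_P^2$ on $\Gamma$, and $V(x)\le c\omega\le\omega\|x\|_P^2$ off $\Gamma$. ∎

The next proof iterates a convex decomposition of the kind used in [12].

**Lemma 2.** Let $\mathcal X$ and $\mathcal U$ be bounded, and let $\mathcal C$ be the maximal control invariant subset of $\mathcal X$. Then $V\le C\ln(2/\epsilon)$ on $(1-\epsilon)\mathcal C$ for $0<\epsilon<1$.

*Proof.* The set $\mathcal C$ is convex and bounded, and it contains $\Gamma$. Choose $\sigma\in(0,1)$ with $\sigma\mathcal C\subseteq\Gamma$, and $j$ with $(A-BK)^j\mathcal C\subseteq\frac12\mathcal C$. For $\epsilon<1-\sigma$ and $\bar x\in\mathcal C$, write

$$
(1-\epsilon)\bar x=(1-\epsilon-\sigma\epsilon)\bar x+\epsilon(\sigma\bar x).
$$

With these weights, combine a trajectory from $\bar x$ that stays in $\mathcal C$ and the LQR trajectory from $\sigma\bar x$. The combination is admissible. After $j$ steps it lies in $(1-(1+\sigma/2)\epsilon)\mathcal C$. Repeating this reaches $\Gamma$ in at most $C\ln(2/\epsilon)$ steps, each of bounded cost. ∎

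## 4. Closed-loop Stability Analysis

We treat the plant, then the optimizer, and then their interconnection. For $x_0\in\mathcal K_T(1/2)$ and $N\ge T$, set

$$
\omega=1+V(x_0)/c,\qquad \gamma=\kappa_P\omega,\qquad \delta_0=(96\kappa_P\omega^2)^{-2}.
$$

Let $r_t$ be the iterate $r^\ell$ at time $t$, and put

$$
e_t=|r_t-r^\star(x_t)|_T,\qquad \Sigma_t=\sum_{s\le t}V(x_s).
$$

The error $e_t$ measures only the first $T$ stages of the plan. Call $t$ *regular* if $x_s\in\mathcal K_T(3/4)$ and $V(x_s)\le c\omega$ for all $s\le t$.

**Theorem 1.** Let $0<\delta\le\delta_0$, $0\le\zeta\le c$, $W=V(x_0)+\zeta$ and $t_1\le\infty$. Suppose that every regular $t<t_1$ satisfies

$$
\sum_{s\le t}e_s^2\le\delta(\zeta+\Sigma_t).\tag{4}
$$

Then every finite $t\le t_1$ is regular, and

$$
\sum_{s<t}q(x_s,u_s)+V(x_t)\le V(x_0)+6\gamma\sqrt\delta\,W,\qquad \zeta+\Sigma_t\le2\gamma W.\tag{5}
$$

*Proof.* Since $W\le c\omega$, we have $6\gamma\sqrt\delta\,W\le\min\{W,c\}/16$. At a regular time, Lemma 1(d) gives

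$$
\Sigma_t\le\gamma\Big(\sum_{s<t}q(x_s,u_s)+V(x_t)\Big).
$$

So the first inequality in (5) implies the second. The claims hold at $t=0$. Assume that they hold at some $t<t_1$.

Put $\eta_s=2e_s\sqrt{V(x_s)}+e_s^2$. By (4) and Cauchy–Schwarz,

$$
\sum_{s\le t}\eta_s\le3\sqrt\delta\,(\zeta+\Sigma_t)\le6\gamma\sqrt\delta\,W\le c/16 .
$$

Hence $e_s\le\sqrt c/4$ for $s\le t$, and therefore $\xi_T(r_s)\in\Gamma$. Dropping the first stage of $[r_s]_T$ and appending one LQR step gives a feasible horizon-$T$ plan at $x_{s+1}$. Thus

$$
q(x_s,u_s)+V_T(x_{s+1})\le|r_s|_T^2\le V(x_s)+\eta_s .
$$

Summing over $s\le t$ gives the first inequality of (5) at time $t+1$, with $V_T$ in place of $V$.

Now concatenate $u_0,\dots,u_t$ with the horizon-$T$ solution at $x_{t+1}$. This is a feasible plan at $x_0$ of horizon $t+1+T$, and its cost is at most $V(x_0)+c/16$. The optimal plan of that horizon ends in $\frac12\Gamma$. By Lemma 1(b), the two terminal states differ by at most $\sqrt c/4$ in the $P$-norm. So $x_{t+1}\in\mathcal K_T(3/4)$, and $V(x_{t+1})=V_T(x_{t+1})\le c\omega$. ∎

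For the optimizer, define

$$
a=\min\{2-\alpha,\ 4\mu/\rho\},\qquad b=9/(\alpha a^2),
$$

so that $G\succeq\frac a2I$ and $\alpha b>2$.

**Theorem 2.** Fix $x$ with $\mathcal F_N(x)\neq\emptyset$, and let $D=\|z^1-z^\star\|^2-\|z^{\ell+1}-z^\star\|^2$. Then

$$
|w^\ell-r^\star|_N^2\le\frac{2\rho bD}{\ell},\qquad\|d^\ell\|^2\le\frac{4bD}{\alpha\ell^2},\tag{6}
$$

and, for every vector $\hat z$,

$$
D\le2\big(\|z^1\|^2-\|z^{\ell+1}\|^2\big)+8\alpha bL_\ell\|\hat z\|^2+4\langle z^{\ell+1}-z^1,z^\star-\hat z\rangle.\tag{7}
$$

*Proof.* For differences $\Delta$ between the quantities attached to two values of $z$, equation (2) and $z=r+v$ give

$$
\langle\Delta d,\Delta z\rangle=\|\Delta d\|^2+\|\Delta w\|_G^2+\langle\Delta r,\Delta v\rangle.\tag{8}
$$

The last term is nonnegative by monotonicity of the normal cone.

First compare $z^k$ with $z^\star$. Put $g^k=\langle v^k,r^k-r^\star\rangle\ge0$. Since $\langle v^\star,r^k-r^\star\rangle\le0$, we get

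$$
D^k:=\|z^k-z^\star\|^2-\|z^{k+1}-z^\star\|^2\ge\alpha\big(a\|d^k\|^2+2\|w^k-r^\star\|_G^2+2g^k\big).\tag{9}
$$

Next compare $z^{k+1}$ with $z^k$. Now $\Delta z=-\alpha d^k$. With $S=\|\Delta d\|^2+\|\Delta w\|^2$,

$$
\|d^k\|^2-\|d^{k+1}\|^2=\tfrac2\alpha\langle\Delta d,\Delta z\rangle-\|\Delta d\|^2\ge\tfrac a\alpha S.\tag{10}
$$

Let $\mathcal L^k=\frac12\|w^k\|_G^2-\langle v^k,d^k\rangle$. Using convexity, $\Delta v=-\alpha d^k-\Delta r$ and $\langle v^k,\Delta r\rangle\le0$, we obtain

$$
\begin{aligned}
\mathcal L^{k+1}-\mathcal L^k&\ge\langle d^k,\Delta w\rangle-\langle v^k,\Delta r\rangle-\langle\Delta v,d^{k+1}\rangle\\
&\ge\alpha\|d^k\|^2+\langle d^k,2\Delta w+(1+\alpha)\Delta d\rangle+\langle\Delta w+\Delta d,\Delta d\rangle\\
&\ge\alpha\|d^k\|^2-\sqrt{13S}\,\|d^k\|-S/4\ \ge\ \tfrac\alpha2\|d^k\|^2-\tfrac7\alpha S.
\end{aligned}
$$

By (10), the quantity $E^k=\frac12\|r^\star\|_G^2-\mathcal L^k+\frac7a\|d^k\|^2$ therefore satisfies

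$$
E^k-E^{k+1}\ge\tfrac\alpha2\|d^k\|^2 .
$$

Expanding with (2) gives

$$
E^k=\tfrac12\|w^k-r^\star\|_G^2+\langle d^k,r^\star-w^k\rangle+g^k+\tfrac7a\|d^k\|^2.
$$

The inner product has modulus at most $\frac14\|w^k-r^\star\|_G^2+\frac2a\|d^k\|^2$. Together with (9), this yields

$$
\tfrac14\|w^k-r^\star\|_G^2\le E^k\le bD^k.
$$

Monotonicity of $E^k$ and summation by parts now give

$$
\ell E^\ell\le bD,\qquad \sum_{k=1}^\ell k\|d^k\|^2\le\frac2\alpha\sum_{k=1}^\ell E^k\le\frac{2bD}\alpha.
$$

Since $\|d^k\|$ is nonincreasing, (6) follows. Cauchy–Schwarz gives $\|z^{\ell+1}-z^1\|^2\le2\alpha bL_\ell D$, and hence

$$
2\langle z^{\ell+1}-z^1,\hat z\rangle\le D/2+4\alpha bL_\ell\|\hat z\|^2.
$$

Substituting this into $D=\|z^1\|^2-\|z^{\ell+1}\|^2+2\langle z^{\ell+1}-z^1,z^\star\rangle$ proves (7). ∎

**Remark 1.** Davis and Yin [13] obtain a squared residual of order $1/\ell^2$ under a step size restriction. The device of a monotone summable sequence is theirs, and the Lagrangian merit function is related to [14]. The additional point here is that the errors are bounded by the *decrease* $D$. With $\hat z=z^\star$, inequality (7) then telescopes over sampling instants, however $z^\star$ moves.

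We can now state the horizon-free certificate. Let $\kappa_T=\rho/\mu+4\lambda^+(M_T)/\rho$, and note that $\kappa_T\ge4$.

**Theorem 3.** Let $x_0\in\mathcal K_T(1/2)$, and suppose that

$$
\delta:=\frac{16b}{\ell}\Big(4\alpha b\,\kappa_TL_\ell+\frac{\rho\|z_0\|^2}c\Big)<\delta_0.
$$

Then, for every $N\ge T$, the scheme is recursively feasible, $(x_t,z_t)\to0$, and the origin of the system-optimizer dynamics is asymptotically stable. Moreover,

$$
\sum_{t\ge0}q(x_t,u_t)\le V(x_0)+6\gamma\sqrt\delta\,\big(V(x_0)+\min\{c,\rho\|z_0\|^2\}\big).
$$

In particular, $\ell^\star(\{V\le\bar V\})$ is finite for every finite $\bar V$.

*Proof.* For $x\in\mathcal K_T(1)$, Lemma 1(a) and $\langle r^\star,v^\star\rangle\le0$ give

$$
\rho\|z^\star\|^2\le\rho\|r^\star\|^2+\rho\|v^\star\|^2\le\kappa_TV(x).\tag{11}
$$

Let $t$ be regular, and let $D_s$ be the value of $D$ at time $s\le t$. The hypothesis implies $\ell\ge2\lambda^+(M_T)/(\alpha\rho)$. By (6),

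$$
e_s^2\le2|w^\ell-r^\star|_N^2+2\lambda^+(M_T)\|d^\ell\|^2\le8\rho bD_s/\ell.
$$

Summing (7) with $\hat z=z^\star$ and using (11) gives

$$
\sum_{s\le t}D_s+2\|z_{t+1}\|^2\le2\|z_0\|^2+8\alpha bL_\ell\kappa_T\Sigma_t/\rho.\tag{12}
$$

These two bounds imply (4) with $\zeta=\min\{c,\rho\|z_0\|^2\}$. Theorem 1 with $t_1=\infty$ gives feasibility, the cost bound and $\Sigma_\infty\le2\gamma W$.

It follows that $x_t\to0$ and $z^\star(x_t)\to0$. By (12), $D_t\to0$. Then (9) at $k=1$ and (3) show that $z_t\to0$.

The strict inequality $\delta<\delta_0$ also holds for all initial pairs near the origin. For those pairs, (5) and (12) bound the trajectory by a multiple of its initial size, which proves stability. The last claim follows from Lemma 1(c). ∎

For unstable plants, $\kappa_T$ grows exponentially in $T$. A bounded state constraint removes this growth from the budget. Let $p$ be the size of the largest Jordan block of $A$ with eigenvalue on the unit circle, with $p=0$ if there is none.

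**Theorem 4.** Let $\mathcal X$ be bounded. There is a constant $C_0$ with the following property. If $V(x_0)<\infty$, $N\ge C_0\omega$ and

$$
\ell\ge\begin{cases}C_0\ln(2\omega),&p=0,\\ C_0\,\omega^{2p+4}\ln(2\omega),&p\ge1,\end{cases}
$$

then the scheme succeeds from $x_0$ and the origin is asymptotically stable.

The proof is in Appendix A. Both ADMM steps return plans whose unstable modes stay bounded. The iterates therefore remain exponentially close to a subspace on which the Hessian has no exponentially large eigenvalues.

For $p=0$, Theorem 4 certifies a region $\{V\le c(N/C_0-1)\}$ with $O(\log N)$ iterations. The region in [1] has the same form, with different constants, but its certificate is exponential in $N$ when $A$ is unstable. Combining Theorem 4 with Lemma 2 answers our question for bounded constraints.

**Corollary 1.** If $\mathcal X$ and $\mathcal U$ are bounded, then

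$$
\ell^\star((1-\epsilon)\mathcal C)\le\begin{cases}C\ln\ln(4/\epsilon),&p=0,\\ C\ln^{2p+5}(4/\epsilon),&p\ge1.\end{cases}
$$

Every horizon $N\ge C\ln(2/\epsilon)$ can be used.

## 5. Examples and Discussion

**The double integrator.** The example in [1] has $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, $B=(0,1)^\top$, $\mathcal U=[-0.5,0.5]$ and $\mathcal X=[-5,5]^2$. From any point of $\mathcal C$, maximal braking is admissible, because no admissible trajectory stops in a shorter distance. It brings the plant to rest within ten steps. From rest at position $y$, moving at speed $|y|/10$ reaches the origin in eleven more steps.

Thus $V$ is bounded on $\mathcal C$, and Theorem 3 gives $\ell^\star(\mathcal C)<\infty$. For this plant, one finite budget stabilizes the entire maximal control invariant set, including its boundary, for all long horizons.

**An unstable plant.** Take any $Q,R\succ0$, and let

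$$
A=\begin{bmatrix}0&2\\-2&4\end{bmatrix},\qquad B=\begin{bmatrix}0\\2\end{bmatrix},\qquad\mathcal U=[-1,1].
$$

The matrix $A$ has a double eigenvalue at $2$. With $\beta_i=-A^{-i-1}B=2^{-i}(i+1,i)^\top$, every plan satisfies

$$
\xi_0-\sum_{i<N}\beta_i\nu_i=A^{-N}\xi_N.\tag{13}
$$

The states that admit a bounded trajectory therefore form the set

$$
\mathcal C=\Big\{\sum_{i\ge0}\beta_i\nu_i:\ |\nu_i|\le1\Big\}\subseteq[-4,4]\times[-2,2].
$$

No stabilizing trajectory touches the boundary of $[-5,5]^2$. Imposing this box changes neither $V$ nor the infinite-horizon optimal feedback.

**Theorem 5.** For this plant, fix any $\rho>0$ and $\alpha\in(0,2)$, and let $\epsilon$ be sufficiently small.

(a) If $\mathcal X=[-5,5]^2$, then $\ell^\star((1-\epsilon)\mathcal C)\le C\ln\ln(1/\epsilon)$.

(b) If $\mathcal X=\mathbb R^2$, then

$$
\frac{1}{C\epsilon^{2}\ln(1/\epsilon)}\le\ell^\star((1-\epsilon)\mathcal C)\le\frac{C\ln^{11}(1/\epsilon)}{\epsilon^{2}}.
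$$

Part (a) is Corollary 1, and part (b) is proved in Appendix B. The upper bound in (b) comes from Theorem 3, so that theorem is sharp on this example up to logarithmic factors.

These results count iterations. The box makes each projection a coupled quadratic program, whereas without it the projection is a saturation. Theorem 5 measures what is lost, in iterations, when the feasibility step has no knowledge of the dynamics.

## 6. Conclusions

The iteration budget of ADMM-based MPC can be chosen independently of the horizon. With bounded constraints, it grows very slowly as the region of attraction approaches the maximal set. Without a state bound, it can grow as the inverse square of the remaining margin.

The constants are conservative, and we do not claim that the exponents for $p\ge1$ are sharp. The lower bound concerns cold starts, long horizons and fixed $(\rho,\alpha)$. It remains open whether the double logarithm in Corollary 1 can be replaced by a constant.

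## References

[1] A. Srikanthan, A. Karapetyan, V. Kumar, and N. Matni, "Closed-loop analysis of ADMM-based suboptimal linear model predictive control," arXiv:2409.11351, 2024.

[2] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[3] A. Zanelli, Q. Tran-Dinh, and M. Diehl, "A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control," *Automatica*, vol. 134, 2021.

[4] Y. Jiang, J. Oravec, B. Houska, and M. Kvasnica, "Parallel explicit model predictive control," arXiv:1903.06790, 2019.

[5] I. McInerney, E. C. Kerrigan, and G. A. Constantinides, "Horizon-independent preconditioner design for linear predictive control," arXiv:2010.08572, 2020.

[6] G. Stathopoulos, M. Korda, and C. N. Jones, "Solving the infinite-horizon constrained LQR problem using accelerated dual proximal methods," arXiv:1501.04352, 2015.

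[7] M. Schulze Darup and G. Book, "On closed-loop dynamics of ADMM-based MPC," arXiv:1911.02641, 2019.

[8] M. N. Zeilinger, D. M. Raimondo, A. Domahidi, M. Morari, and C. N. Jones, "On real-time robust model predictive control," *Automatica*, vol. 50, 2014.

[9] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, 1992.

[10] P. O. M. Scokaert and J. B. Rawlings, "Constrained linear quadratic regulation," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[11] D. Limón, T. Alamo, F. Salas, and E. F. Camacho, "On the stability of constrained MPC without terminal constraint," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[12] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Systems & Control Letters*, vol. 72, 2014.

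[13] D. Davis and W. Yin, "Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions," arXiv:1407.5210, 2014.

[14] P. Patrinos, L. Stella, and A. Bemporad, "Douglas–Rachford splitting: Complexity estimates and accelerated variants," arXiv:1407.6723, 2014.

## Appendix A. Proof of Theorem 4

Take $T=\lceil4\kappa_P\omega\rceil$ and $t_1=\lceil16\kappa_P\omega^2\rceil$. Then $x_0\in\mathcal K_T(1/2)$ and $\kappa_T\le e^{C\omega}$. By Theorem 3, we may assume $\ell\le e^{C\omega}$. No constant $C$ below depends on $C_0$, which is chosen last.

**A subspace of well-behaved plans.** Let $\Pi_+$ be the spectral projector of $A$ for the eigenvalues outside the unit circle, and let $A_+$ be the restriction of $A$ to its range. Choose $\theta\in(0,1)$ with $\|A_+^{-i}\|\le C\theta^i$. Let $\mathsf P$ be the orthogonal projector onto

$$
\mathcal S=\{h:\ \Pi_+\xi_N(h)=0\},
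$$

and let $\mathsf P^\perp=I-\mathsf P$. Subtracting $A_+^{-N}\Pi_+\xi_N(h)$ from the initial state of a plan $h$ moves it into $\mathcal S$. Hence

$$
\|\mathsf P^\perp h\|\le C\theta^N\|\xi_N(h)\|.\tag{14}
$$

For $h\in\mathcal S$, solve the unstable modes backward from time $N$ and the other modes forward from time $0$. The backward kernel is summable, and $\sum_{i\le j}\|A^i(I-\Pi_+)\|\le Cj^p$. Young's convolution inequality gives

$$
|h|_j\le Cj^p\|h\|\qquad(h\in\mathcal S,\ 1\le j\le N).\tag{15}
$$

**The iterates stay near this subspace.** Write $\chi$ for any quantity of modulus at most $e^{C\omega}\theta^N$. Since $N\ge C_0\omega$, a large $C_0$ makes such a quantity smaller than any prescribed multiple of $\omega^{-4}$.

Let $t\le t_1$ be regular. Within a sample, $\|z^k-z^\star\|$ is nonincreasing. By (11), all iterates up to $z_{t+1}$ therefore have norm at most

$$
2\sum_{s\le t}\|z^\star(x_s)\|\le e^{C\omega}.
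$$

By (9), also $\|\xi_N(w^k)\|\le e^{C\omega}$. The state $\xi_N(r^k)$ lies in the bounded set $\mathcal X$, so (14) gives $\|\mathsf P^\perp d^k\|=\chi$. Starting from $z_0=0$ and summing at most $(t_1+1)\ell$ increments, we get $\|\mathsf P^\perp z^k\|=\chi$ for all these iterates.

At time $s\le t$, put $\hat z=\mathsf Pz^\star(x_s)$. For $h\in\mathcal S$, Lemma 1(a) and (15) give

$$
|\langle h,M_Nr^\star\rangle|\le|h|_T\sqrt{V(x_s)}\le CT^p\|h\|\sqrt{V(x_s)}.
$$

This bounds $\hat z$. Splitting $d^\ell$ into its two orthogonal components bounds $e_s$. The results are

$$
\|\hat z\|^2\le CT^{2p}V(x_s),\qquad e_s^2\le C|w^\ell-r^\star|_N^2+CT^{2p}\|d^\ell\|^2+\chi.\tag{16}
$$

**The case $p\ge1$.** For large $C_0$ we have $\ell\ge T^{2p}$. Then (6) and (16) give $e_s^2\le CD_s/\ell+\chi$. The last inner product in (7) is $\chi$. Summing (7) yields

$$
\sum_{s\le t}e_s^2+\frac{\|z_{t+1}\|^2}{\ell}\le\frac{CT^{2p}L_\ell}{\ell}\,\Sigma_t+\chi.\tag{17}
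$$

As $C_0\to\infty$, the ratio of the coefficient of $\Sigma_t$ to $\delta_0$ tends to zero, uniformly in $\omega$.

**The case $p=0$.** Put $\Phi^k=\|z^k-\hat z\|^2$. Because $\|\mathsf P^\perp z^k\|=\chi$, we have

$$
D^k=\Phi^k-\Phi^{k+1}+\chi.
$$

By (15) with $j=N$ and Cauchy–Schwarz, $\|\mathsf PGy\|\le C\|y\|_G$ for every $y$. Applying $\mathsf P$ to (3) and using (9) gives $\Phi^k\le CD^k+\chi$. Therefore

$$
\Phi^{k+1}\le\tau\Phi^k+\chi
$$

for a constant $\tau\in[1/2,1)$. Since $D^\ell\le\Phi^\ell+\chi$, inequalities (9) and (16) yield

$$
e_s^2\le C\tau^\ell\big(\|z_s\|^2+V(x_s)\big)+\chi,\qquad\|z_{s+1}\|^2\le4\tau^\ell\|z_s\|^2+CV(x_s)+\chi.
$$

Once $\tau^\ell\le1/8$, summation gives

$$
\sum_{s\le t+1}\|z_s\|^2\le C\Sigma_t+\chi,\qquad\sum_{s\le t}e_s^2\le C\tau^\ell\Sigma_t+\chi.\tag{18}
$$

Again $\tau^\ell/\delta_0\to0$ as $C_0\to\infty$, uniformly in $\omega$.

**Conclusion.** In both cases, a large $C_0$ gives (4) with $\delta=\delta_0$ and $\zeta=c$. By Theorem 1, $t_1$ is regular and

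$$
\Sigma_{t_1}\le2\kappa_Pc\omega^2\le ct_1/8.
$$

At least $t_1/2$ of the times $t\le t_1$ therefore have $V(x_t)\le c/4$. At these times, $x_t\in\frac12\Gamma\subseteq\mathcal K_1(1/2)$.

If $p=0$, then (18) shows that one of these times has $\|z_t\|^2\le C$. If $p\ge1$, then (17) bounds $\|z_t\|^2/\ell$ at all of them. In either case, a large $C_0$ makes $\|z_t\|^2/\ell$ and $L_\ell/\ell$ as small as desired. Theorem 3 with $T=1$ applies from $(x_t,z_t)$ and completes the proof. ∎

**Remark 2.** Let $\mathcal X$ be bounded, and let $A$ have an eigenvalue outside the unit circle. Take $x=0$, so that $z^\star=0$, and start from a unit vector $z^1\perp\mathcal S$. By (9) and (14), $\|\mathsf P^\perp d^k\|\le C\theta^N$ for all $k$. Hence $\|z^{\ell+1}\|\ge1-C\ell\theta^N$. Halving the optimizer error takes exponentially many iterations in $N$, although stabilizing the plant does not.

## Appendix B. Proof of Theorem 5(b)

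Here $\mathcal F_N(x)=\{x\}\times[-1,1]^N$. Let $\mathsf Eh$ denote either side of (13) for a plan $h$, so that $\mathcal S=\ker\mathsf E$. By (13) and (15), a plan in $\mathcal S$ has both $\|h\|$ and $|h|_N$ bounded by $C$ times the Euclidean norm of its inputs. We also use $\|A^{\pm i}\|\le C(i+1)2^{\pm i}$.

**Lemma 3.** Let $x\in\mathcal C$. Let $z$ have associated vectors $r,v,w,d$ with $\|d\|\le4$. Let $j\ge1$ be the least integer with $(j+1)2^{-j}(2+\|z\|)\le1$, and suppose $N\ge3j$. Then

$$
\sum_{j\le i<N}\nu_i(r)^2+\sum_{j\le i\le N}\|\xi_i(w)\|^2\le C,\qquad|w|_N^2\le Cj.
$$

*Proof.* We have $\|v\|\le\|z\|+\|x\|$. By (2), both $\|Gw\|$ and $|w|_N$ are at most $C(2+\|z\|)\le C2^j$.

Since $A$ is invertible, a plan is determined by its inputs and its terminal state. Write $w=w'+w''-\bar d$, where:

- $w'$ has the inputs of $r$ before time $j$, zero inputs afterwards, and terminal state $0$;
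- $w''$ has the remaining inputs of $r$, and terminal state $\xi_N(w)$;
- $\bar d$ has the inputs of $d$, and terminal state $0$.

Then $|\bar d|_N\le C$. The states of $w'$ are bounded by $C$ and vanish from time $j$ on, so $|w'|_N^2\le Cj$. Also

$$
\|\xi_j(w'')\|\le C+CN2^{2j-N}\le C,
$$

and $\xi_i(w'')=A^{i-j}\xi_j(w'')$ for $i\le j$. It follows that $|\langle w',Gw''\rangle|\le C$ and $\|\xi_0(w'')\|\le C/(2+\|z\|)$.

Each input component of $v$ has a nonnegative product with the same component of $r$. Hence $\langle v,w''\rangle\ge-C$. Consequently,

$$
\tfrac2\rho|w''|_N^2-C|w''|_N-C\le\langle Gw,w''\rangle=\langle d-v,w''\rangle\le C|w''|_N+C.
$$

So $|w''|_N\le C$, and both claims follow. ∎

Minimality of $j$ also gives

$$
(j+1)2^{-j}\ge\frac1{2(2+\|z\|)},\qquad j\le C\ln(2+\|z\|).\tag{19}
$$

**Upper bound.** Let $x\in(1-\epsilon)\mathcal C$, let $N$ be large, and put $\Lambda=\ln(2/\epsilon)$. Lemma 2 applies, because the box does not change $V$. Since $x/(1-\epsilon/2)\in(1-\epsilon/2)\mathcal C$, scaling the optimal plan of that state gives $\bar r\in\mathcal F_N(x)$ with

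$$
|\nu_i(\bar r)|\le1-\epsilon/2,\qquad|\bar r|_N^2\le C\Lambda.
$$

Normality of $v^\star$ implies

$$
\frac\epsilon2\sum_i|\nu_i(v^\star)|\le\langle v^\star,r^\star-\bar r\rangle=\langle Gr^\star,\bar r-r^\star\rangle\le C\Lambda.
$$

If $h$ is the LQR plan from a unit initial state, then $\|h\|\le C$ and $|\langle v^\star,h\rangle|\le C\sqrt\Lambda$. This bounds the initial-state component of $v^\star$ as well. Thus $\|z^\star\|\le C\Lambda/\epsilon$.

Apply Lemma 3 at $z^\star$, where $d=0$ and $w=r^\star$. By (19), $2^j\le C\Lambda^2/\epsilon$. Some $T\le j+C$ has $\xi_T(r^\star)\in\frac12\Gamma$. Feasible horizon-$T$ plans near $[r^\star]_T$ end in $\Gamma$ and extend at no extra cost. So $[r^\star]_T$ is a local, and hence global, solution of the horizon-$T$ problem. Therefore $x\in\mathcal K_T(1/2)$.

Finally, $\kappa_T\le CT^24^T\le C\Lambda^6/\epsilon^2$ and $\omega\le C\Lambda$. Theorem 3 applies to every $\ell\ge C\Lambda^{11}/\epsilon^2$.

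**Lower bound.** Let $\bar x=\sum_{i\ge1}\beta_i=(3,2)^\top$ and $x_0=(1-\epsilon)\bar x$. Consider the cold-started iterates at time $0$. Write $\nu_i^k=\nu_i(r^k)$, with $\nu_i^k=0$ for $i\ge N$. With budget $k$, the next state is

$$
x_1=(4-4\epsilon,\ 2-2\epsilon+2\nu_0^k)^\top.
$$

Every $y\in\mathcal C$ satisfies $y_2\le2$ and $y_1-y_2\le2$. Success therefore requires $|\nu_0^k|\le\epsilon$.

Fix $\ell\ge\max\{2,\ell^\star((1-\epsilon)\mathcal C)\}$ and let $N\to\infty$. Then $|\nu_0^k|\le\epsilon$ for $\ell\le k\le2\ell$. We show that this forces $\ell$ to be large.

*Step 1: the iterates grow slowly.* Since $z^1=0$, we have $d^1=(I-2(I+G)^{-1})(x_0,0)$. By (10), $\|d^k\|\le\|x_0\|\le4$, and so $\|z^k\|\le8k$. Lemma 3 applies to every $k\le2\ell$, with $j=j_k\le C\ln\ell$.

Let $\bar r\in\mathcal F_N(x_0)$ have inputs $1-\epsilon$ at times $1,\dots,j-1$ and zero inputs otherwise. Then $\|\mathsf E\bar r\|\le C/(2+\|z^k\|)$. The plan $\bar r-(\mathsf E\bar r,0)$ lies in $\mathcal S$ and has norm at most $C\sqrt j$. The bounds on $|w^k|_N$ and $\|Gw^k\|$ now give $|\langle Gw^k,\bar r\rangle|\le Cj$.

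The algebra behind (8), followed by normality of $v^k$, gives

$$
\langle d^k,z^k\rangle\ge\langle v^k,r^k\rangle\ge\langle v^k,\bar r\rangle=\langle d^k-Gw^k,\bar r\rangle\ge-Cj.
$$

By (2), $\|z^{k+1}\|^2\le\|z^k\|^2+C\ln\ell$. Hence $\|z^k\|^2\le C\ell\ln\ell$ for $k\le2\ell$.

*Step 2: the plan leaves saturation too early.* By Lemma 3, some $i\in[j,j+C]$ has $\nu_i^k\le1/2$. With (19) and Step 1, this gives

$$
m^k:=\sum_{i\ge1}(i+1)2^{-i}(1-\nu_i^k)\ge\frac1{C\sqrt{\ell\ln\ell}}.\tag{20}
$$

*Step 3: one component of $z^k$ stays small.* Choose $\eta=(1,-\vartheta)^\top$ so that $\mathsf E\mathsf E^\top\eta$ has second coordinate zero. Since $\mathsf E\mathsf E^\top=I+\sum_{i<N}\beta_i\beta_i^\top$,

$$
\vartheta=\frac{\sum_{i<N}i(i+1)4^{-i}}{1+\sum_{i<N}i^24^{-i}}\longrightarrow\frac{32}{47}<\frac34.
$$

Put $f=\mathsf E^\top\eta$. Then $\mathsf Ef$ is a bounded multiple of $\beta_0=(1,0)^\top$. Changing only the first input of $f$ therefore gives a plan $h\in\mathcal S$ with $\|h\|\le C$.

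For $\ell\le k\le2\ell$, the first input is unsaturated, so $\nu_0(v^k)=0$. Thus

$$
|\langle f,z^k\rangle|=|\eta^\top\mathsf Er^k+\langle h,d^k-Gw^k\rangle|\le C\sqrt{\ln\ell}.\tag{21}
$$

*Step 4: the same component must drift.* We have $\mathsf Ew^k=A^{-N}\xi_N(w^k)\to0$ as $N\to\infty$, and

$$
\mathsf Er^k=\sum_{i\ge1}\beta_i(1-\nu_i^k)-\epsilon\bar x-\beta_0\nu_0^k.
$$

For large $N$, we have $\eta^\top\beta_i\ge(i+1)2^{-i}/4$ and $\eta^\top\bar x\le3$. Hence, for $\ell\le k\le2\ell$,

$$
\langle f,d^k\rangle\ge m^k/4-4\epsilon-o(1).
$$

Sum this over $\ell\le k<2\ell$, and use $\alpha\sum_kd^k=z^\ell-z^{2\ell}$ together with (20) and (21). Letting $N\to\infty$ gives

$$
\frac1{C\sqrt{\ell\ln\ell}}\le4\epsilon+\frac{C\sqrt{\ln\ell}}{\ell}.
$$

For $\ell$ above a constant $\ell_1\ge2$, the last term is at most half of the left side, so $\ell\ln\ell\ge1/(C\epsilon^2)$. Taking $\ell=\max\{\ell_1,\ell^\star((1-\epsilon)\mathcal C)\}$ and $\epsilon$ small proves the lower bound. ∎
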